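\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}
\title{Approximate Pure Equilibria in Networks with\\ Heterogeneous Latency Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study atomic selfish routing when the delay on an edge depends on which commodities use it. Such networks may have no pure Nash equilibrium. We ask for the least $\alpha$ that guarantees a routing in which no commodity can reduce its delay by a factor greater than $\alpha$. To any class $\C$ of positive delay functions we attach a number $\rho(\C)$, the \emph{tour bound}, defined on isolated edges. Over all networks and any number of commodities, it is the exact threshold for convergence of $\alpha$-improving moves, and the infimum of the factors that edge-by-edge potentials can certify. Call a class \emph{steep} if two users of an edge can suffer arbitrarily more together than alone, as in a queue near capacity. For every steep class, $\rho(\C)$ is also the exact threshold for the existence of $\alpha$-equilibria, and below it existence is NP-hard to decide.

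We evaluate the bound for delays $\varphi_e(\sum_i a_i(e)f_i(e))$ with $1\le a_i(e)\le a$. For affine $\varphi_e$ it is $\sqrt a$, and when all edges are affine the existence threshold lies between $(\sqrt a-1)/2$ and $\sqrt a$. For unit demands, the tour bound of polynomials is the root of an explicit equation when $a\ge2$, and the existence threshold is exactly $a$ for convex and $\lceil a\rceil$ for arbitrary nondecreasing $\varphi_e$.
\end{abstract}

\section{Introduction}

Roads carry cars and trucks, and routers carry packets of several priorities. The delay on a link then depends on the composition of its traffic. Kapoor and Shin \cite{KS} bounded the price of anarchy of routing games with such \emph{heterogeneous} delays. For atomic flows they met an obstacle: a pure Nash equilibrium can fail to exist, even with two unit demands and an affine delay common to all users of each edge. They proved existence for affine delays whose coefficients are the same on all edges, and assumed it in the other atomic cases.

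This leaves a question that comes before efficiency: how nearly stable can heterogeneous traffic be? Suppose a user changes its path only to gain a factor greater than $\alpha$. Given the class of delay functions, we want the least $\alpha$ for which every network has a stable routing.

The usual way to bound this number from above is to build an approximate potential, one edge at a time. A game can have equilibria without having a potential, so it is not evident that this method can give the right answer. We show that it does for every steep class. In particular it does for every class obtained by adding heterogeneous functions to the classical congestion model. Like the Pigou bound for the price of anarchy \cite{Ro}, the answer can be computed without reference to a network.

\paragraph{Previous Work:}
Multiclass delays go back to Dafermos \cite{Da}. Rosenthal \cite{Ros} proved that pure equilibria exist when delays depend only on the number of users, and Fotakis, Kontogiannis and Spirakis \cite{FKS} did so for weighted users and affine delays. Monderer and Shapley \cite{MS} characterized exact potentials by a condition on closed sequences of moves. The tour bound measures the failure of such a condition on single edges.

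The delay functions that guarantee \emph{exact} equilibria were characterized by Harks and Klimm \cite{HK} for weighted games and by Klimm and Sch\"utz \cite{KlS} for multiclass games. Closest to our main theorem is that of Gopalakrishnan, Marden and Wierman \cite{GMW}: a cost sharing rule guarantees exact equilibria in all games only if it has a generalized weighted potential. Their theorem needs no steepness, but concerns only $\alpha=1$.

For $\alpha>1$, approximate potentials were developed for weighted games in \cite{CR,HKS,CF} and stated in general form by Giannakopoulos and Po\c cas \cite{GP}. Christodoulou et al.\ \cite{CGG} gave the first super-constant non-existence bounds for weighted games with polynomial delays and turned them into NP-hardness results. Their bounds, for polynomial and for general delays, do not meet those given by potentials. A recent preprint \cite{RDW} obtains $(1+o(1))$-equilibria in games with many players, resource-dependent weights and weight-scaled payoffs. For the affine model of \cite{KS}, replacing every coefficient by $1$ gives $a$-equilibria, and we know of no better published bound in terms of $a$.

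We borrow three ideas. Auxiliary players that block others through steep delays appear in Skopalik and V\"ocking \cite{SV}. Potentials that add users in order of weight appear in \cite{HKS}. Our hardness proof, like that of \cite{CGG}, switches a fixed counterexample on and off.

\paragraph{Motivation}
\emph{Transportation Networks.} A truck counts for more cars on a grade than on level road. Thus the coefficient $a_i(e)$ of a vehicle varies with the edge, and the potentials for weighted games do not apply.

\emph{Computer Networks.} Kapoor and Shin close by asking for a study of realistic queueing delays and differentiated service. Queueing delays rise sharply near capacity, which is the property under which our existence threshold is exact.

\subsection{Model and Definitions}

Fix a set of \emph{types}. The demand $r_t$ is part of the type $t$. A \emph{load} is a finite multiset $x$ of types, and $x\pm t$ denotes adding or removing one user of type $t$. A \emph{delay function} $\Phi$ gives a delay $\Phi^t(x)>0$ for every load $x$ and every $t\in x$.

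A \emph{game over a class} $\C$ of delay functions has a finite directed network and finitely many commodities, each with a type, a source and a destination. Edge $e$ has delay $\Phi_e=\sigma_e\Phi$ for some $\Phi\in\C$ and $\sigma_e\ge0$. Every edge is open to every commodity, and there is no limit on the number of commodities of a type. A \emph{routing} assigns one path to each commodity, which suffers the sum of its delays on that path. Giving each commodity its own type yields the atomic model of \cite{KS}.

Throughout, $\alpha\geq1$. A change of path by one commodity is \emph{$\alpha$-improving} if its old delay exceeds $\alpha$ times its new delay. A routing with no such move is an \emph{$\alpha$-equilibrium}. An \emph{$\alpha$-cycle} is a nonempty sequence of such moves that returns to its starting routing. For one move, let $\mathit{out}$ be the mover's old delay on the edges it leaves and $\mathit{in}$ its new delay on the edges it enters. Its delay on the other edges is unchanged, so an $\alpha$-improving move satisfies
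\begin{equation}\label{eq:move}
\mathit{out}>\alpha\cdot\mathit{in}.
\end{equation}

An \emph{$\alpha$-potential} of a game consists of weights $\lambda_t>0$ and functions $\psi_e$ such that
\begin{equation}\label{eq:pot}
\lambda_t\Phi_e^t(x)\ \le\ \psi_e(x)-\psi_e(x-t)\ \le\ \alpha\lambda_t\Phi_e^t(x)
\end{equation}
for all edges $e$, all loads $x$ formed by commodities of the game, and all $t\in x$. By \eqref{eq:move}, every $\alpha$-improving move decreases $\sum_e\psi_e$. So a game with an $\alpha$-potential has no $\alpha$-cycle, and a game with no $\alpha$-cycle has an $\alpha$-equilibrium.

\begin{definition}
A class $\C$ is \emph{steep} if there is a type $t_0$ such that, for every type $t$ (including $t_0$) and every $\eta>0$, some $\Phi\in\C$ and some load $x$ satisfy
\[
\max\{\Phi^t(x+t),\ \Phi^{t_0}(x+t_0)\}\ \le\ \eta\,\min\{\Phi^t(x+t+t_0),\ \Phi^{t_0}(x+t+t_0)\}.
\]
\end{definition}

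An \emph{ordinary} delay function is a positive nondecreasing function of the number of users. Any class that contains all ordinary functions is steep.

Let $\mathcal F$ be a set of nondecreasing functions $\varphi:[0,\infty)\to[0,\infty)$ that are positive on $(0,\infty)$, and let $a>1$. The class $\D(\mathcal F,a)$ consists of the delays
\[
\varphi\Big(\sum_{t\in x}a_tr_t\Big),\qquad \varphi\in\mathcal F,\quad 1\le a_t\le a,
\]
where infinitely many types have unit demand. Both $\varphi$ and the coefficients $a_t$ may change from edge to edge. All users of an edge have the same delay, so these functions are \emph{decomposable} in the sense of \cite{KS}.

\subsection{Results}

\paragraph{Results for General Delay Functions:}
\begin{itemize}
\item For every class $\C$, all games over $\C$ are free of $\alpha$-cycles if and only if $\alpha\ge\rho(\C)$. They all have $\alpha$-potentials when $\alpha>\rho(\C)$ (Theorem~\ref{thm:main}).
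\item For every steep class $\C$, all games over $\C$ have an $\alpha$-equilibrium if and only if $\alpha\ge\rho(\C)$ (Theorem~\ref{thm:main}). For each smaller $\alpha$, existence is NP-hard to decide (Theorem~\ref{thm:np}).
\end{itemize}

\paragraph{Results for Decomposable and Queueing Delays:}
\begin{itemize}
\item We determine the tour bounds in Table~\ref{tab}. The first two rows become exact existence thresholds when demands are unit and ordinary edges are also allowed.
\item With affine decomposable delays and arbitrary demands, some $\sqrt a$-equilibrium costs at most $\sqrt a+1$ times the optimum (Corollary~\ref{cor:cost}). For $a\ge9$ such a game may have no $(\sqrt a-1)/2$-equilibrium (Theorem~\ref{thm:affine}).
\item With two types of unit-demand traffic, networks that mix first-come-first-served and preemptive priority queues guarantee no finite $\alpha$. Either discipline alone guarantees exact equilibria (Theorem~\ref{thm:prio}).
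\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|c|}
\hline
$\mathcal F$ & demands & tour bound of $\D(\mathcal F,a)$ & Theorem\\
\hline\hline
affine & arbitrary & $\sqrt a$ & \ref{thm:poly}\\
degree $\le\theta$, with $a\ge2$ & unit & root of $(a-\rho)(1+\rho^{-1/\theta})^\theta=a-1$ & \ref{thm:poly}\\
convex & unit & $a$ \ (*) & \ref{thm:convex}\\
nondecreasing & unit & $\lceil a\rceil$ \ (*) & \ref{thm:convex}\\
\hline
\end{tabular}
\caption{Exact thresholds for convergence. Polynomials have nonnegative coefficients. A star marks a steep class, for which the value is also the exact threshold for existence.}
\label{tab}
\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:general} proves the general theorems. Section~\ref{sec:dec} evaluates the tour bound and treats networks in which every edge is affine.

\section{Part I: General Delay Functions}\label{sec:general}

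\subsection{The Tour Bound}

A \emph{tour} consists of a function $\sigma\Phi$, with $\sigma>0$ and $\Phi\in\C$, and a closed sequence of loads $x_0,x_1,\dots,x_m=x_0$, $m\ge2$, in which each step adds or removes one user. An arrival $x-t\to x$ and a departure $x\to x-t$ both have the \emph{value} $\sigma\Phi^t(x)$. For a finite nonempty collection $\mathcal W$ of tours, let $\In_t$ and $\Out_t$ be the total values of the arrivals and of the departures of type $t$. Type $t$ \emph{moves} if $\In_t>0$, or equivalently if $\Out_t>0$.

\begin{definition}[Tour bound]
\[
\rho(\C)=\sup_{\mathcal W}\ \min_{t\text{ moves in }\mathcal W}\ \frac{\Out_t}{\In_t}\ \in[1,\infty].
\]
\end{definition}

\begin{theorem}[Tour Bound]\label{thm:main}
Let $\C$ be a nonempty class of delay functions and let $\alpha\ge1$.
\begin{enumerate}
\item[(i)] All games over $\C$ are free of $\alpha$-cycles if and only if $\alpha\ge\rho(\C)$.
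\item[(ii)] If $\alpha>\rho(\C)$, every game over $\C$ has an $\alpha$-potential. If $\alpha<\rho(\C)$, some game has none.
\item[(iii)] If $\C$ is steep, all games over $\C$ have an $\alpha$-equilibrium if and only if $\alpha\ge\rho(\C)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Outline:}
If $\alpha<\rho(\C)$, there are tours in which each moving type gains more than a factor $\alpha$ in total, although individual users may lose. We first share out the gains so that every move gains this factor, and run many copies of the tours out of phase. This gives an $\alpha$-cycle. The game may still have equilibria away from the cycle. We remove them with a clock, an extra commodity that makes all such routings unstable and is itself driven forward by the cycle. The upper bounds follow by summation and linear programming duality.

\paragraph{Forest Networks:}
We must ensure that the constructions create no unintended paths. A \emph{forest network} is built from a forest whose edges have been directed. Each commodity is given some directed paths in the forest, at most one in each tree. It also gets a new source, with an edge to the start of each of these paths, and a new destination, with an edge from the end of each. We call the resulting paths its \emph{routes}.

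The routes are the commodity's only paths. Indeed, any path from its source to its destination stays in one tree, where its entry and exit are fixed. The network is also acyclic. Edges have zero delay unless we say otherwise. An edge leaving a source has only one possible user, so scaling gives it any delay we wish. A \emph{line} is a directed path in the forest.

\subsection{A Lower Bound: From Tours to Cycles}

Let $\alpha<\rho(\C)$, and take tours with $\Out_t>\alpha\In_t$ for every moving type. We first put them in a convenient form. The \emph{background} of a tour is the part of $x_0$ formed by the types that do not move in that tour. Replace the tour by one that starts from its background, builds up to $x_0$, repeats the old tour $N$ times, and returns to the background. With the same large $N$ for all tours, the strict inequalities persist.

In each tour, pair every arrival with a later departure of the same type. Call each pair a \emph{visit}, and number the visits of all tours $v=1,\dots,n$. Visit $v$ belongs to a tour $W(v)$. It arrives at step $e_v$ with value $I_v$ and departs at step $e_v+d_v$ with value $O_v$. Summing over the visits of any moving type,
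\begin{equation}\label{eq:surplus}
\sum_v O_v>\alpha\sum_v I_v .
\end{equation}

An \emph{itinerary} is a cyclic sequence of \emph{legs} $(v_1,\mu_1),\dots,(v_l,\mu_l)$, where the visits have one type, the \emph{lengths} $\mu_j$ are positive, and
\begin{equation}\label{eq:itin}
\mu_jO_{v_j}>\alpha\,\mu_{j+1}I_{v_{j+1}}\qquad\text{for all }j\text{ modulo }l.
\end{equation}

\begin{lemma}\label{lem:itin}
There is a finite collection of itineraries in which, for every visit, the lengths of the legs with that visit sum to $1$.
\end{lemma}

\begin{proof}
Consider one type. For $q>1$, define integers $k_v$ by $q^{k_v}<O_v/(\alpha I_v)\le q^{k_v+1}$, and put $s_v=I_v(q^{k_v}-1)$. Since $s_v\ge O_v/(\alpha q)-I_v$, \eqref{eq:surplus} gives $\sum_vs_v>0$ when $q$ is close to $1$. Fix such a $q$. Let $S^+$ be the sum of the positive $s_v$, and $S^-<S^+$ the sum of the absolute values of the negative ones.

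Call $\mu I_v$ the \emph{stake} of a leg $(v,\mu)$. Condition \eqref{eq:itin} holds whenever the next stake is at most $q^{k_v}$ times the present one.

For each pair $v,u$ with $k_v>0>k_u$, take $|k_u|$ legs with visit $v$ followed by $k_v$ legs with visit $u$. After each leg, multiply the stake by $q^{k_v}$ or $q^{k_u}$, according to its visit. The exponents sum to zero, so the stake returns to its initial value and we have an itinerary. Let $y$ and $z$ be its total lengths on $v$ and on $u$. The changes of stake sum to zero, which says $ys_v+zs_u=0$. Scale the itinerary so that $z=s_v/S^+$. Then $y=|s_u|/S^+$.

Over all pairs, each $u$ with $k_u<0$ receives total length $1$, and each $v$ with $k_v>0$ receives $S^-/S^+<1$. A single leg $(v,\mu)$ with $k_v\ge0$ is an itinerary for any $\mu>0$. Such itineraries supply the remaining lengths.
\end{proof}

\begin{lemma}\label{lem:cycle}
If $\alpha<\rho(\C)$, some forest network over $\C$ has an $\alpha$-cycle.
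\end{lemma}

\begin{proof}
Take the itineraries of Lemma~\ref{lem:itin}. The \emph{duration} of an itinerary is $\sum_jd_{v_j}$. Let $P$ be a common multiple of the durations that exceeds the number of steps of every tour. For each visit $v$, partition $[0,1]$ into intervals, one for each leg with visit $v$, of the same length as the leg.

\emph{The lines.} For each tour $W$, each $s\in\mathbb Z_P$ and each $c\in\mathbb Z_n$, create a separate line $\Lambda(W,s,c)$. It is a copy of $[0,1]$ with a vertex at every endpoint of an interval belonging to a visit of $W$. An edge of length $\mu$ has $\mu$ times the delay function of $W$. The background of $W$ is supplied by commodities whose only route is the whole line.

\emph{The commodities.} For each itinerary, of duration $D$ say, each shift $z\in\mathbb Z_D$ and each color $\chi\in\mathbb Z_n$, create a commodity of the itinerary's type. It begins leg $j$ at all integer times
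\[
\tau\equiv z+d_{v_1}+\dots+d_{v_{j-1}}\pmod D.
\]
When it begins a leg with visit $v$ at time $\tau$, it moves to that leg's interval on the line
\[
\Lambda\big(W(v),\ \tau-e_v,\ \chi-v\big).
\]
These intervals are its routes. For a given commodity, the line determines $v$, then $\tau$ modulo $P$, and then the leg. So it has at most one route on each line, and we have a forest network. Since $0<d_v<P$, its consecutive routes lie on different lines.

\emph{The cycle.} Fix a line $\Lambda(W,s,c)$, a visit $v$ of $W$, and a leg with visit $v$. Exactly one commodity uses this line for this leg: its color is $c+v$, and its shift is determined because $D$ divides $P$. It arrives at time $s+e_v$ and leaves at time $s+e_v+d_v$, modulo $P$. The intervals of $v$ partition the line. Hence every edge of the line performs step $j$ of $W$ at time $s+j$, and carries only the background between one run of $W$ and the next.

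In particular, at any time at most one commodity enters or leaves a given edge. The moves scheduled for one time can therefore be made one by one without affecting each other. A commodity passing from leg $j$ to leg $j+1$ has old delay $\mu_jO_{v_j}$ and new delay $\mu_{j+1}I_{v_{j+1}}$. By \eqref{eq:itin} the move is $\alpha$-improving. The routing repeats after time $P$.
\end{proof}

\subsection{A Lower Bound: From Cycles to Non-existence}

Now let $\C$ be steep. Apart from backgrounds, all new commodities have type $t_0$. We use two devices.

\paragraph{Gates:}
A \emph{gate} is an edge whose function and load $x$ come from the definition of steepness. The load $x$ is supplied by background commodities that use only this edge. Two further commodities can use the gate, one of type $t_0$ and one of a chosen type $t$. Each has a \emph{solo} delay when the other is absent and a \emph{joint} delay when the other is present. For any $0<\varepsilon<M$, scaling gives an \emph{$(\varepsilon,M)$-gate}, whose solo delays are at most $\varepsilon$ and whose smaller joint delay is $M$. If $t=t_0$, both joint delays equal $M$.

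\paragraph{Relays:}
A \emph{relay from route $A$ to route $B$} is a commodity with two routes. The first uses a gate on $A$, the \emph{sensor}. The second uses a prescribed gate on $B$, the \emph{signal}. Let $D$ be the relay's joint delay on the signal. Give the first edge of the second route delay $D$, so that this route always has delay in $[D,2D]$.

For the sensor, fix for each type one gate with $\eta=1/(4\alpha^2)$, and scale it so that the relay's joint delay is $3\alpha D$. Its solo delay is then less than $D/\alpha$. Comparing the two routes gives the following property.
\begin{quote}
(R) \ In every $\alpha$-equilibrium, the relay is on its signal if and only if $A$ is in use.
\end{quote}
The sensor delays the user of $A$ by at most $\kappa D$. Here $\kappa$ depends only on $\alpha$ and the finitely many fixed gates, and not on the signal.

\begin{lemma}\label{lem:clock}
Let $\C$ be steep. If some forest network over $\C$ has an $\alpha$-cycle, then some forest network over $\C$ has no $\alpha$-equilibrium.
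\end{lemma}

\begin{proof}
Let $H$ be the given game and $f^\tau$, $\tau\in\mathbb Z_L$, the routings of its cycle. Let $B_\tau$ be the route entered in the move from $f^\tau$ to $f^{\tau+1}$. Let $X_\tau$ be the set of routes of $H$ used in neither $f^\tau$ nor $f^{\tau+1}$, and put $N=\sum_\tau|X_\tau|$. Let $U$ be the largest possible delay of a route in $H$.

Choose $\gamma>0$ so that every move of the cycle remains $\alpha$-improving when $\gamma$ is added to the new delay. Then choose positive $\delta_1,\delta_2,\delta_3,\varepsilon,M$, in this order, with
\[
L\kappa\delta_1\le\frac\gamma2,\qquad N\kappa\delta_2\le\frac{\delta_1}{4\alpha},\qquad \delta_3=\frac{\delta_2}{4\alpha},
\]
\[
(N+1)\varepsilon\le\min\Big\{\frac\gamma2,\frac{\delta_1}{4\alpha},\frac{\delta_3}{4\alpha}\Big\},\qquad M>\alpha(U+\gamma).
\]
Subdivide the last edge of each route of $H$ to form a private tail. Gates on that route are placed on its tail. Add the following commodities.
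\begin{itemize}
\item A \emph{clock}, with one route $Z_\tau$ for each $\tau$, each on a separate new line.
\item For each $\tau$, a relay from $B_\tau$ to $Z_\tau$ whose signal is an $(\varepsilon,\delta_1)$-gate.
\item For each $\tau$ and each $S\in X_\tau$, a \emph{guard} $(\tau,S)$ with two routes. Its \emph{post} consists of a first edge of delay $\delta_3$ and an $(\varepsilon,M)$-gate on $S$. Its \emph{home} consists of a private branch leading into the line of $Z_\tau$, followed by an $(\varepsilon,M')$-gate on that line. Here $M'$ exceeds $\alpha$ times the largest possible delay of a post.
\item For each guard $(\tau,S)$, a relay from $Z_{\tau-1}$ to the guard's home, whose signal is an $(\varepsilon,\delta_2)$-gate on the private branch.
\end{itemize}
All gates are distinct edges. The trees are those of $H$ with their tails, and the clock's lines with their branches. The routes of each commodity lie in different trees, so this is a forest network.

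Suppose that it has an $\alpha$-equilibrium, and that the clock is on $Z_\tau$. By (R), the signal on a guard's home is occupied by its relay exactly when the guard has index $\tau+1$.

\emph{Step 1: the guards.} A guard of index $\tau$ is at its post, since at home it would suffer at least $M'$. A guard whose index is neither $\tau$ nor $\tau+1$ is at home, since its delay there is at most $2\varepsilon$ and its delay at the post is at least $\delta_3>2\alpha\varepsilon$. A guard $(\tau+1,S)$ suffers at least $\delta_2$ at home. If $S$ is unused, its post has delay at most $\delta_3+\varepsilon<\delta_2/\alpha$, so in that case it is at its post.

\emph{Step 2: the commodities of $H$.} A route used in $f^{\tau+1}$ lies in neither $X_\tau$ nor $X_{\tau+1}$. By Step 1 no guard is on it, so its tail adds at most $N\varepsilon+L\kappa\delta_1\le\gamma$. Thus every commodity of $H$ has a route of delay at most $U+\gamma$. Every route in $X_\tau$ has a guard on it, has delay at least $M$, and is therefore unused. So the routing of $H$ is $f^\tau$ or $f^{\tau+1}$.

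\emph{Step 3: an improving move.} If the routing is $f^\tau$, the move to $B_\tau$ is $\alpha$-improving, by Step 2 and the choice of $\gamma$.

If the routing is $f^{\tau+1}$, then $B_\tau$ is in use, and by (R) the clock suffers at least $\delta_1$. No route of $X_{\tau+1}$ is in use, so all guards of index $\tau+1$ are at their posts. Also $B_{\tau+1}$ is unused, so the signal on $Z_{\tau+1}$ is free. The clock's delay on $Z_{\tau+1}$, including the sensors there, would be at most
\[
(N+1)\varepsilon+N\kappa\delta_2\le\frac{\delta_1}{2\alpha}.
\]
So the clock has an $\alpha$-improving move. Both cases are contradictions.
\end{proof}

\subsection{An Upper Bound}

\begin{lemma}\label{lem:upper}
Let $\C$ be any nonempty class.
\begin{enumerate}
\item[(a)] If a game over $\C$ has an $\alpha$-cycle, then $\rho(\C)>\alpha$.
\item[(b)] If a game over $\C$ has no $\alpha$-potential, then $\rho(\C)\ge\alpha$.
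\item[(c)] If one choice of weights $\lambda_t>0$ makes \eqref{eq:pot} solvable on all loads for every $\Phi\in\C$, then $\rho(\C)\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cycle traces a tour on each edge with $\sigma_e>0$ whose load changes. Summing \eqref{eq:move} over the moves of type $t$ gives $\Out_t>\alpha\In_t$ for each of the finitely many types that move.

(b) For each edge with $\sigma_e>0$, form a directed graph on the loads of the game. It has an arc $x-t\to x$ of length $\alpha\lambda_t\Phi_e^t(x)$ and a reverse arc of length $-\lambda_t\Phi^t_e(x)$. For fixed $\lambda$, \eqref{eq:pot} is a system of difference constraints. It is solvable exactly when none of these graphs has a simple cycle of negative length.

Each of the finitely many simple cycles is a tour $W$. Its length is $-\lambda\cdot s(W)$, where $s_t(W)=\Out_t(W)-\alpha\In_t(W)$. So the system $\lambda_t\ge1$, $\lambda\cdot s(W)\le0$ is infeasible. By Farkas' lemma there are $y_W\ge0$ such that the vector $\sum_Wy_Ws(W)$ is nonnegative and nonzero. Scaling each tour with $y_W>0$ by $y_W$ gives a collection with $\Out_t\ge\alpha\In_t$ for every $t$.

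(c) The changes of $\psi$ around a tour sum to zero. Hence $\sum_t\lambda_t\Out_t\le\alpha\sum_t\lambda_t\In_t$ in every collection, and some moving type has $\Out_t\le\alpha\In_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:cycle} and \ref{lem:upper}(a) give (i). Lemmas~\ref{lem:cycle} and \ref{lem:upper}(b) give (ii), since a game with an $\alpha$-cycle has no $\alpha$-potential. In (iii), existence for $\alpha\ge\rho(\C)$ follows from (i). Non-existence for $\alpha<\rho(\C)$ follows from Lemmas~\ref{lem:cycle} and \ref{lem:clock}.
\end{proof}

The freedom to scale edges is only a convenience in this theorem. Having an $\alpha$-cycle, or having no $\alpha$-equilibrium, follows from finitely many strict inequalities. We may therefore perturb all $\sigma_e$ to positive rationals, clear denominators, and replace each edge by a series of unscaled copies.

\subsection{Hardness below the Threshold}

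\begin{theorem}\label{thm:np}
Fix a steep class $\C$ and $1\le\alpha<\rho(\C)$. It is NP-hard to distinguish games over $\C$ that have an exact pure equilibrium from those that have no $\alpha$-equilibrium. This holds for acyclic networks whose edge delays come from a fixed finite list.
\end{theorem}

\begin{proof}
Fix a forest network $H$ with no $\alpha$-equilibrium, and let $U$ bound the delays of its routes. Choose $\varepsilon>0$ so that every routing of $H$ has a move that remains $\alpha$-improving when $3\varepsilon$ is added to the new delay. Let $K>\alpha(U+3\varepsilon)$.

Given a 3-CNF formula, create for each variable a commodity of type $t_0$ with two routes, \emph{true} and \emph{false}, on separate new lines. Give each commodity of $H$ a new source. Join it to the commodity's destination by an \emph{exit} edge of delay $K$. Also join it to the old source by one path for each clause. This path has three $(\varepsilon,K)$-gates, one per literal. Each is the signal of a relay from the variable route that makes the literal true. Finally, pad the two routes of each variable with copies of sensors, without relays, so that both carry the same multiset of gates.

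A relay can reach its destination only through its own two gates, and no commodity can pass through a relay's source or destination. Thus no unintended paths arise. The network is acyclic and of polynomial size, and its list of delay functions does not depend on the formula.

Suppose the formula is satisfiable. Route the variables by a satisfying assignment, the relays as in (R), and the commodities of $H$ on their exits. Every clause path has a relay on it and so has delay at least $K$. Each relay is on its better route. A variable suffers only solo delays, and would suffer at least as much on its other route. This is an exact equilibrium.

Suppose the formula is unsatisfiable and there is an $\alpha$-equilibrium. The variables falsify some clause, and by (R) its paths have delay at most $3\varepsilon$. By the choice of $K$, no commodity of $H$ uses an exit or shares a new gate with a relay. All of them therefore travel through $H$, with an extra delay of at most $3\varepsilon$. By the choice of $\varepsilon$, one of them has an $\alpha$-improving move, a contradiction.
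\end{proof}

\section{Part II: Decomposable and Queueing Delays}\label{sec:dec}

In the classes $\D(\mathcal F,a)$, call a unit-demand user \emph{light} on an edge if its coefficient is $1$, and \emph{heavy} if it is $a$. Take a tour with one light and one heavy type, together with the tour in which the two types exchange roles. In this pair, each type has the totals of the whole original tour. So the ratio of total departure value to total arrival value in any one such tour is a lower bound on $\rho$.

\subsection{Polynomial Delays}

Let $\mathcal P_\theta$ be the set of nonzero polynomials of degree at most $\theta\ge1$ with nonnegative coefficients. Let $\rho_\theta(a)$ be the root in $(1,a)$ of
\begin{equation}\label{eq:root}
(a-\rho)\,(1+\rho^{-1/\theta})^\theta=a-1 .
\end{equation}
On $[1,a]$ the left side decreases from $2^\theta(a-1)$ to $0$, so the root is unique. On $(1,a)$ the left side increases with $\theta$, and hence so does the root. For $\theta=1$ it is $\sqrt a$. For the quartic delays used in road planning, with $a=2$, it is about $1.91$.

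\subsubsection{A Lower Bound}

Put $F(x)=x^{\theta+1}/(\theta+1)$. For $u,v\ge0$ and $c=u+v$, define
\begin{equation}\label{eq:AB}
A(u,v)=F(u)+\frac{F(c)-F(u)}a,\qquad B(u,v)=F(c)-F(v)+\frac{F(v)}a .
\end{equation}
Their partial derivatives satisfy
\begin{equation}\label{eq:grad}
A_u=\frac{c^\theta+(a-1)u^\theta}{a},\qquad aA_v=c^\theta,\qquad B_u=c^\theta,\qquad aB_v=ac^\theta-(a-1)v^\theta .
\end{equation}

\begin{lemma}\label{lem:polylow}
The maximum of $B/A$ is $\rho_\theta(a)$. It is attained on a ray $u=pc$ with $0<p<1$, on which $\nabla B=\rho_\theta(a)\nabla A$. Moreover, $\rho(\D(\mathcal P_\theta,a))\ge\rho_\theta(a)$.
\end{lemma}

\begin{proof}
We have $B-A=(1-1/a)\,(F(c)-F(u)-F(v))$, which is zero on the axes and positive between them. Both functions are homogeneous of degree $\theta+1$, so $B/A$ attains a maximum $\rho>1$ on an interior ray $u=pc$. The nonnegative function $\rho A-B$ vanishes on this ray, and therefore so does its gradient. By \eqref{eq:grad},
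\[
p^\theta=\frac{a-\rho}{\rho\,(a-1)},\qquad(1-p)^\theta=\frac{a-\rho}{a-1}.
\]
Taking $\theta$th roots and adding gives \eqref{eq:root}.

On an edge with $\varphi(x)=x^\theta$, let $\lfloor Nu\rfloor$ light users arrive, followed by $\lfloor Nv/a\rfloor$ heavy users. Then let the light users depart, followed by the heavy ones. After division by $N^{\theta+1}$, the total arrival and departure values are Riemann sums that tend to $A(u,v)$ and $B(u,v)$.
\end{proof}

\subsubsection{An Upper Bound}

\begin{lemma}\label{lem:polyup}
Every function in $\D(\mathcal P_1,a)$ satisfies \eqref{eq:pot} with $\alpha=\sqrt a$ and $\lambda_t=r_t$. For unit demands, every function in $\D(\mathcal P_\theta,a)$ satisfies \eqref{eq:pot} with $\lambda_t=1$ and $\alpha=\max\{\rho_\theta(a),\,2\theta/(\theta+1)\}$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:pot} is preserved by nonnegative combinations, and the stated factor increases with $\theta$. A constant delay $b$ has the potential $b\sum_{t\in x}r_t$. So it suffices to treat $\varphi(x)=x^\theta$.

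Write $\rho=\rho_\theta(a)$, and join the two functions of \eqref{eq:AB} along the ray of Lemma~\ref{lem:polylow}:
\[
g(u,v)=\begin{cases}B(u,v)&\text{if }u\le pc,\\ \rho A(u,v)&\text{if }u\ge pc.\end{cases}
\]
By that lemma $g$ is continuously differentiable. We claim that
\begin{equation}\label{eq:g}
c^\theta\le g_u\le\rho c^\theta,\qquad c^\theta\le a\,g_v\le\rho c^\theta .
\end{equation}
Use \eqref{eq:grad}. Where $u\le pc$, we have $g_u=c^\theta$, while $ag_v/c^\theta$ increases with $u/c$ from $1$ to its value $\rho$ on the ray. Where $u\ge pc$, we have $ag_v=\rho c^\theta$, while $g_u/c^\theta$ increases from its value $1$ on the ray to $\rho$. This proves \eqref{eq:g}.

We treat each user as a mixture of light and heavy traffic. Write $a_t=\beta_t+(1-\beta_t)a$ with $\beta_t\in[0,1]$, and map a load $x$ to the point
\[
u=\sum_{t\in x}\beta_tr_t,\qquad v=\sum_{t\in x}(1-\beta_t)\,a\,r_t .
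\]
Then $c=\sum_{t\in x}a_tr_t$, so the delay is $c^\theta$. Integrating \eqref{eq:g} along the segment from the image of $x-t$ to the image of $x$ shows that $g$ increases by an amount in $[r_tm,\ \rho r_tm]$. Here $m$ is the mean of $y^\theta$ over $c'\le y\le c$, with $c'=c-a_tr_t$. It remains to make up the difference between $m$ and $c^\theta$.

If $\theta=1$, then $c-m=a_tr_t/2$. So
\begin{equation}\label{eq:psi}
\psi=g+\tfrac12\sum_{t\in x}a_tr_t^2
\end{equation}
has increments in $[r_tc,\ \rho r_tc]$, as required.

For general $\theta$ and unit demands, let $\Delta=c^\theta-c'^{\,\theta}$. Then
\[
\frac\Delta2\ \le\ c^\theta-m\ \le\ \frac{\theta}{\theta+1}\,\Delta .
\]
The left inequality is convexity. The right one follows from $(\theta+1)m=\sum_{j=0}^\theta c^jc'^{\,\theta-j}\ge c^\theta+\theta c'^{\,\theta}$. Hence the increment of $\psi=g+\frac\theta{\theta+1}c^\theta$ is at least $c^\theta$ and at most $\rho m+\frac{2\theta}{\theta+1}(c^\theta-m)\le\alpha c^\theta$.
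\end{proof}

\begin{theorem}\label{thm:poly}
For arbitrary demands, $\rho(\D(\mathcal P_1,a))=\sqrt a$. For unit demands, if $\theta=1$ or $a\ge2$, then $\rho(\D(\mathcal P_\theta,a))=\rho_\theta(a)$. In this unit-demand setting, all networks built from these functions and ordinary ones have an $\alpha$-equilibrium if and only if $\alpha\ge\rho_\theta(a)$.
\end{theorem}

\begin{proof}
Let $z=2\theta/(\theta+1)$. If $\theta=1$, then $z=1$. If $a\ge2$, then
\[
\frac{a-z}{a-1}\,(1+z^{-1/\theta})^\theta\ \ge\ (2-z)\Big(1+\frac\theta2\Big)=\frac{\theta+2}{\theta+1}>1 .
\]
In both cases $z<\rho_\theta(a)$, so Lemmas~\ref{lem:polylow}, \ref{lem:polyup} and \ref{lem:upper}(c) give the values of $\rho$. An ordinary function $\varphi$ has Rosenthal's exact potential $\sum_{j=1}^{|x|}\varphi(j)$, also with $\lambda_t=1$. Adding the ordinary functions thus leaves $\rho$ unchanged and makes the class steep. Apply Theorem~\ref{thm:main}(iii).
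\end{proof}

The \emph{social cost} of a routing is the sum, over commodities, of demand times delay. With affine decomposable delays an exact equilibrium can cost $a$ times the optimum \cite{KS}. Our potential gives a smaller order of growth for the approximate equilibrium that it selects.

\begin{corollary}\label{cor:cost}
Every game over $\D(\mathcal P_1,a)$, with arbitrary demands, has a $\sqrt a$-equilibrium whose social cost is at most $\sqrt a+1$ times the optimum.
\end{corollary}

\begin{proof}
An edge with delay $c$ carries total flow $w=u+v/a$ and has social cost $wc$. Euler's identity $2g=ug_u+vg_v$ and \eqref{eq:g} give $wc\le2g\le\sqrt a\,wc$. Also $\sum_{t\in x} a_tr_t^2\le wc$. So \eqref{eq:psi} lies between $1/2$ and $(\sqrt a+1)/2$ times the social cost of the edge. The potential of a constant term equals its social cost and obeys the same bounds. A routing that minimizes the total potential therefore has both properties.
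\end{proof}

\subsection{Non-existence When Every Edge Is Affine}

The class $\D(\mathcal P_1,a)$ is not steep, so Theorem~\ref{thm:main}(iii) does not apply to it alone. A direct construction shows that $\sqrt a$ is still the correct order for existence.

\begin{theorem}\label{thm:affine}
For every $a\ge9$, some forest network over $\D(\mathcal P_1,a)$ with unit demands has no $\alpha$-equilibrium for $\alpha=(\sqrt a-1)/2$.
\end{theorem}

\begin{proof}
Let $q=\lceil\sqrt a\,\rceil$. Since $\alpha(q+a/q+1)\le\alpha(2\sqrt a+2)=a-1$, there is $\beta>1$ with
\begin{equation}\label{eq:beta}
\alpha\big(q+\beta(a/q+1)\big)<a .
\end{equation}
Let $J$ be a large odd integer. Put $h_j=(\beta/q)^j$ and $s=h_J/\sqrt a$.

There are two disjoint lines, numbered $0$ and $1$. Each consists of $q^J$ \emph{feedback edges} of scale $s$, followed by edges $E_0,\dots,E_J$, where $E_j$ has scale $h_j/q^j$. All these edges have $\varphi(x)=x$. Users are light unless stated otherwise. Each commodity has one route on each line.
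\begin{itemize}
\item Layer $0$ is a single commodity. It uses all feedback edges of a line and $E_0$, and is heavy on $E_0$.
\item Layer $j$, for $1\le j\le J$, has $q^j$ commodities. Each uses $E_{j-1}$ and $E_j$, and is heavy on $E_j$.
\item Each line $b$ has $q^J$ \emph{probes}. A probe uses either $E_J$ on line $b$, or its own feedback edge on line $1-b$, where it is heavy.
\end{itemize}

Suppose there is an $\alpha$-equilibrium. If all of layer $j-1$ is on one line, a member of layer $j$ on that line suffers at least $ah_{j-1}$. On the other line it would suffer at most
\[
qh_{j-1}+(a+q)h_j=\big(q+\beta(a/q+1)\big)h_{j-1}.
\]
By \eqref{eq:beta}, all of layer $j$ is on the other line. Let layer $0$ be on line $b$. As $J$ is odd, layer $J$ is on line $1-b$.

A probe's delay on its feedback edge lies between $as=\sqrt a\,h_J$ and $(a+1)s\le2\sqrt a\,h_J$. Its delay on $E_J$ is at least $ah_J$ on line $1-b$, and at most $h_J$ on line $b$. Since $\alpha<\sqrt a/2$, the probes of line $1-b$ are on their feedback edges and those of line $b$ are not.

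Thus every feedback edge of line $b$ holds a probe, and none on line $1-b$ does. Layer $0$ suffers at least $q^Jas=\sqrt a\,\beta^J$. On the other line it would suffer at most $\beta^J/\sqrt a+a+q$. The ratio tends to $a>\alpha$ as $J$ grows, a contradiction.
\end{proof}

\subsection{Convex Delays and Priority Queues}

All demands in this subsection are unit. An $M/M/1$ queue of rate $\mu$ has delay $1/(\mu-x)$. To keep delays finite, let $Q_\delta(y)=1/y$ for $y\ge\delta$, continued along its tangent line for $y<\delta$. A \emph{queueing delay} is a function $\varphi(x)=Q_\delta(\mu-x)$ with $\mu,\delta>0$. It is positive, increasing and convex. With $\mu=2+\delta$, one light user suffers at most $1$ and two suffer $1/\delta$. So any class that contains these delays, with all users light, is steep.

\begin{theorem}\label{thm:convex}
Let demands be unit. If $\mathcal F$ is the set of all nondecreasing functions, then $\rho(\D(\mathcal F,a))=\lceil a\rceil$. If $\mathcal F$ is the set of convex nondecreasing functions, or only of queueing delays, then $\rho(\D(\mathcal F,a))=a$. In each case all games have an $\alpha$-equilibrium if and only if $\alpha$ is at least this value.
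\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $m=\lceil a\rceil$, and let $\varphi$ equal $\varepsilon$ on $[0,m]$ and $1$ above $m$. Let $m$ light users arrive, followed by one heavy user. Then let the light users depart, followed by the heavy one. Of the arrivals, only the heavy one has value $1$. Every light departure has value $1$, because $a+1>m$. The ratio tends to $m$ as $\varepsilon\to0$.

For queueing delays, use the tour of Lemma~\ref{lem:polylow} with $\mu=N$, $\delta=1$ and $u=v<1/2$. As $N\to\infty$, the totals tend to the expressions \eqref{eq:AB} with $F(x)=-\ln(1-x)$. As $u\to1/2$, $F(c)$ diverges while $F(u)$ and $F(v)$ stay bounded. So $B/A\to a$.

\emph{Upper bounds.} Set $\varphi=0$ on $(-\infty,0]$, and for the weighted load $c$ put $\psi(c)=\sum_{j\ge0}\varphi(c-j)$. Then $\psi$ is nondecreasing and $\psi(c)-\psi(c-1)=\varphi(c)$. For a coefficient $w\in[1,a]$,
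\[
\varphi(c)\ \le\ \psi(c)-\psi(c-w)\ \le\ \psi(c)-\psi(c-m)\ \le\ m\,\varphi(c).
\]
If $\varphi$ is convex, first subtract the constant $\varphi(0)$, which has an exact potential. The extended function is then convex on $\mathbb R$, and so is $\psi$. Hence $\psi(c)-\psi(c-w)\le w\,(\psi(c)-\psi(c-1))\le a\,\varphi(c)$.

Lemma~\ref{lem:upper}(c) and Theorem~\ref{thm:main}(iii) complete the proof.
\end{proof}

Finally we consider differentiated service. There are two types, with $x_1$ and $x_2$ users on an edge. On a \emph{first-come-first-served} edge both suffer $Q_\delta(\mu-x_1-x_2)$. On a \emph{priority} edge type $1$ preempts type $2$, and the $M/M/1$ sojourn times, continued as above, are
\[
\Phi^1=Q_\delta(\mu-x_1),\qquad\Phi^2=\mu\,Q_\delta(\mu-x_1)\,Q_\delta(\mu-x_1-x_2).
\]

\begin{theorem}\label{thm:prio}
For two types with unit demands, every network that uses only one of these two kinds of edge has an exact pure equilibrium. For every $\alpha\ge1$, some network that uses both kinds has no $\alpha$-equilibrium.
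\end{theorem}

\begin{proof}
First-come-first-served delays are ordinary, so Rosenthal's potential applies. In a collection of tours on priority edges, take the moving type $t$ of highest priority. Within each tour its delay depends only on its own count, so $\Out_t=\In_t$. Hence $\rho=1$.

The class with both kinds of edge is steep. For $0<\varepsilon<1$, take two tours, each with $\mu=2+\delta$. On a first-come-first-served edge with $\delta=\varepsilon$, one user of each type arrives in the order $1,2$, and they depart in the order $1,2$. On a priority edge with $\delta=\varepsilon^2$, they arrive in the order $2,1$ and depart in the order $2,1$. Then
\[
\In_1\le2,\qquad\Out_1\ge\varepsilon^{-1},\qquad\In_2\le1+\varepsilon^{-1},\qquad\Out_2\ge\varepsilon^{-2}.
\]
Both ratios are at least $1/(2\varepsilon)$, so $\rho=\infty$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

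The tour bound determines when approximate improvement converges in all networks over a class of heterogeneous delays. For steep classes it also determines when approximate equilibria exist, so no other method can give a better guarantee for the whole class than potentials do.

We have not determined the existence threshold for general classes that are not steep. For affine decomposable delays alone, our bounds differ by a factor of about two for large $a$. We also give no bound on the time to converge. With ordinary delays, finding approximate equilibria of congestion games is already PLS-complete \cite{SV}, but an efficient algorithm for $O(\sqrt a)$-equilibria with affine delays may be possible.

\end{document}
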